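\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem*{problem*}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Predefined-Time Consensus of Any Order Under Link-Wise Denial-of-Service Attacks, With Exact Actuator Thresholds for Second-Order or Initially Resting Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies predefined-time consensus under denial-of-service (DoS) attacks for scalar agents of any order $n\geq2$ with known nonlinear dynamics and bounded matched disturbances. The directed graph need only contain a spanning tree. Each link may be jammed on its own measurable set of times, with no frequency bound and no attack detection. We design a dynamic sliding-mode protocol that sends two scalars per link and, if the graph is not strongly connected, uses one designated root. Consensus is reached no later than the instant at which the accumulated communication time equals the prescribed duration, and it persists afterwards. The input of the feedback-linearized agents obeys an explicit bound that does not depend on the attack. For second-order agents, and for agents of any order that start at rest, we prove a matching worst-case lower bound over all deterministic protocols. This gives in closed form the threshold between feasible and infeasible durations under an actuator limit, and the threshold is the same as without attacks. For detectable attacks that disable all links at once, we also give a static protocol of any order whose gains do not depend on the graph.
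\end{abstract}

\section{Introduction}
A team of agents that must agree by a deadline depends on two limited resources, communication and actuation. A denial-of-service (DoS) attack removes part of the first, and a controller may respond by demanding more of the second. A timing guarantee is useful only if this demand stays within the actuator range for every attack. The designer therefore needs to know which deadlines can be promised with the available actuators.

Time-varying gains make the convergence time a design parameter, both for a single plant~\cite{song} and for networks~\cite{wang}, and planned reference signals serve the same purpose for high-order agents~\cite{colunga}. Under DoS, the authors in~\cite{ye} introduced the realistic settling time, which postpones the deadline by the time spent under attack. The work in~\cite{cao} obtained fixed-time output regulation on directed graphs when all links fail together, and~\cite{lephan} constructed a finite-time observer for attacks on individual links. These DoS results concern tracking of a leader. Leaderless double integrators on undirected graphs were treated in~\cite{sharma}.

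Bounded inputs have been studied separately, as minimum-time problems without attacks. The authors in~\cite{nb} let first-order agents move toward a running estimate of the center of their smallest enclosing ball or box. Time-optimal consensus points for second-order agents were computed from attainable sets in~\cite{hu,mulla}. The recent review~\cite{bingol} lists the determination of achievable deadlines among the open problems of assigned-time control.

The closest work is that of Gopikannan, Kumar, and Sinha~\cite[Theorem~1]{gks}, who proved leaderless consensus of disturbed second-order agents at the realistic settling time. Their theorem assumes a strongly connected graph and detectable attacks that disable all links together, with bounded duration and frequency. Their protocol uses the left null vector of the Laplacian, a graph-dependent gain, and information from out-neighbors. Its input bound depends on the attack history. They leave open the treatment of higher-order agents and the choice of feasible durations under actuator limits.

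We address both questions on every digraph with a spanning tree, and make three contributions. First, Theorem~\ref{thm:main} gives a dynamic protocol for agents of any order under undetected link-wise attacks of unrestricted frequency. It designates one root when the graph is not strongly connected. Only an arbitrarily small part of the prescribed duration has to be communication time, and the input bound is independent of the attack. Second, Theorem~\ref{thm:exact} finds the exact threshold for feasible durations under a limit on the linearized input, for second-order agents and for agents of any order that start at rest. For the latter it also finds the optimal deadline in elapsed time under an attack-duration bound. Third, for the attack type of~\cite{gks}, Theorem~\ref{thm:static} extends their conclusion to any order by static feedback with no gain condition. Proposition~\ref{prop:damping} shows that, for disturbed second-order agents, velocity damping during blackouts rules out an attack-independent input bound.

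Several ingredients are known: max and min consensus~\cite{cortes}, motion toward a running center~\cite{nb}, fixed-time feedback~\cite{polyakov}, the perfect B-spline and its time optimality~\cite{schoenberg}, finite-impulse-response trajectory filters~\cite{bm}, and sliding without a reaching phase~\cite{utkin}. What links them here is that an attack can change when a monotone estimate moves but cannot increase the distance it has to travel. A perfect B-spline filter converts this distance into peak input at the optimal rate.

\section{Background and Problem Formulation}
Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph on $\mathcal V=\{1,\ldots,N\}$, $N\geq2$. An edge $(j,i)\in\mathcal E$ lets agent $i$ receive from agent $j$ and has weight $a_{ij}>0$; all other $a_{ij}$ are zero. The Laplacian is given by $(\mathcal Lz)_i=\sum_ja_{ij}(z_i-z_j)$. A \emph{root} is an agent with a directed path to every other agent, and $\mathcal R$ is the set of roots.

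\begin{assumption}\label{asm:root}
$\mathcal G$ contains a directed spanning tree, that is, $\mathcal R\neq\emptyset$.
\end{assumption}

No edge enters $\mathcal R$ from outside. Under Assumption~\ref{asm:root}, zero is a simple eigenvalue of $\mathcal L$ and the other eigenvalues have positive real parts~\cite{ren}. We write
\begin{equation}
\kappa=\begin{cases}1/2,&\mathcal G\text{ strongly connected},\\ 1,&\text{otherwise}.\end{cases}
\end{equation}

The agents have order $n\geq2$ and satisfy
\begin{equation}\label{eq:agent}
x_i^{(n)}=w_i+d_i,\qquad w_i:=f_i+b_iu_i .
\end{equation}
Here $x_i\in\mathbb R$, and agent $i$ measures its state $X_i=(x_i,\dot x_i,\ldots,x_i^{(n-1)})$. The functions $f_i$ and $b_i\neq0$ of $(X_i,t)$ are known. The disturbance is measurable, with a known bound $|d_i|\leq\bar d$. We design the \emph{net input} $w_i$ and apply $u_i=(w_i-f_i)/b_i$. Actuator limits refer to $w_i$, which equals $u_i$ for integrator chains. Solutions are understood in the sense of Filippov, and bounds on inputs and derivatives hold almost everywhere.

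An \emph{attack} assigns to each edge a measurable set of times at which the edge works. In a \emph{zero-topology} attack, the type considered in~\cite{gks}, this set is the same for all edges, and $\zeta(t)$ denotes its indicator. The next definition extends the attack-free time to general attacks.

\begin{definition}
A \emph{front} on $[0,t]$ is a family of proper subsets $A(s)\subsetneq\mathcal V$, $0\leq s\leq t$, that is nondecreasing under inclusion and has $A(0)\cap\mathcal R\neq\emptyset$. Its \emph{exposure} is the measure of the set of times $s$ at which a working edge leads from $A(s)$ to its complement. The \emph{communication time} $\tau(t)$ is the infimum of the exposures of all fronts on $[0,t]$.
\end{definition}

\begin{lemma}\label{lem:clock}
Under Assumption~\ref{asm:root}, the following hold.
\begin{enumerate}
\item[(i)] $\tau(0)=0$, and $0\leq\tau(t')-\tau(t)\leq t'-t$ for $t\leq t'$.
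\item[(ii)] For a zero-topology attack, $\tau(t)=\int_0^t\zeta(s)\,ds$.
\item[(iii)] If each edge works for a total time of at least $\varepsilon$ in each window $[k\Delta,(k+1)\Delta)$, then $\tau(K\Delta)\geq(K-N+2)\varepsilon$ for all integers $K\geq1$.
\end{enumerate}
\end{lemma}
\begin{proof}
A front can be restricted to a shorter interval or extended by its last value, which gives (i). Every proper subset containing a root has an outgoing edge in $\mathcal E$, which gives (ii). A front takes at most $N-1$ values, so it is constant on all but at most $N-2$ windows. Each window on which it is constant contributes at least $\varepsilon$, which gives (iii).
\end{proof}

By (iii), communication time can accumulate even if only one link works at any instant. For a prescribed duration $t_c>0$ and a parameter $\delta\in(0,t_c)$, set
\[
t_c^F=\inf\{t:\tau(t)\geq t_c\},\qquad t_\delta^F=\inf\{t:\tau(t)\geq\delta\}.
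\]
By (ii), $t_c^F$ is the realistic settling time of~\cite{ye,gks} for zero-topology attacks. The usual duration bound takes the form
\begin{equation}\label{eq:duration}
t-\tau(t)\leq t/\nu_1+\nu_2\quad\text{for all }t\geq0,
\end{equation}
with $\nu_1>1$ and $\nu_2\geq0$. It implies that $t_c^F$ is finite and that
\begin{equation}\label{eq:B}
t_\delta^F\leq B+\frac{\nu_1\delta}{\nu_1-1},\qquad B:=\frac{\nu_1\nu_2}{\nu_1-1}.
\end{equation}
We assume \eqref{eq:duration} only where stated.

A \emph{protocol} is a deterministic causal rule, with well-defined closed-loop trajectories, by which each agent computes its input and messages from its own state history and the information received over working edges. Our lower bounds allow unlimited memory, arbitrary messages, and full knowledge of $\mathcal G$.

\begin{problem*}
Given $t_c>0$, find a protocol such that
\begin{equation}\label{eq:consensus}
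X_i(t)=X_j(t)\quad\text{for all }i,j\text{ and all }t\geq t_c^F,
\end{equation}
for all initial states, disturbances, and attacks with $t_c^F<\infty$. Given also a limit $U>\bar d$ and a set of initial states, call $t_c$ \emph{feasible} if some protocol achieves \eqref{eq:consensus} on that set, for all such disturbances and attacks, with $|w_i|\leq U$. Determine the threshold for feasibility.
\end{problem*}

The design and the lower bounds both use the following classical facts about the perfect B-spline~\cite{schoenberg}. We include a proof to fix the constants. For $T>0$, define
\begin{gather*}
C_n=4^{n-1}(n-1)!,\qquad h_k=\frac T2\Big(1-\cos\frac{k\pi}{n}\Big),\\
P(t)=\frac1{(n-1)!}\prod_{k=1}^{n-1}(h_k-t).
\end{gather*}
Let $\sigma=(-1)^k$ on $[h_k,h_{k+1})$ for $0\leq k\leq n-1$, and $\sigma=0$ outside $[0,T)$.

\begin{lemma}\label{lem:spline}
One has $\int_0^T|P|=T^n/C_n$. The solution of $H^{(n)}=C_nT^{-n}\sigma$ that vanishes for $t\leq0$ satisfies $H(t)=1$ for $t\geq T$.
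\end{lemma}
\begin{proof}
Substitute $t=T(1-\cos\varphi)/2$ with $0<\varphi<\pi$. Then $dt=(T/2)\sin\varphi\,d\varphi$ and $\sigma=\sign P=\sign(\sin n\varphi)$ almost everywhere. The function $\sin j\varphi/\sin\varphi$ is a polynomial in $\cos\varphi$ of degree $j-1$ with leading coefficient $2^{j-1}$. Comparing zeros gives
\[
(n-1)!\,P=(T/4)^{n-1}\sin n\varphi/\sin\varphi .
\]
The first claim follows from $\int_0^\pi|\sin n\varphi|\,d\varphi=2$.

The sine series of $\sign(\sin n\varphi)$ contains only frequencies divisible by $n$. It is therefore orthogonal on $[0,\pi]$ to $\sin j\varphi$ for $1\leq j<n$, so $\sigma$ is orthogonal on $[0,T]$ to all polynomials of degree at most $n-2$. The difference $(t-s)^{n-1}/(n-1)!-P(s)$ is such a polynomial in $s$. Hence, for $t\geq T$,
\[
H(t)=\frac{C_n}{T^n}\int_0^T\frac{(t-s)^{n-1}}{(n-1)!}\sigma(s)\,ds=\frac{C_n}{T^n}\int_0^T|P|=1.\qedhere
\]
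\end{proof}

\section{Main Results}
Fix $\delta\in(0,t_c)$ and put $T=t_c-\delta$. The protocol estimates a meeting point, filters the estimate into a reference, and tracks the reference on a sliding surface.

Choose a set of \emph{seeds} $\mathcal S\subseteq\mathcal R$. We take $\mathcal S=\mathcal V$ if $\mathcal G$ is strongly connected and a single root otherwise. Choose $\theta_i>0$ with $2\sum_i\theta_i\leq\delta$; the choice $\theta_i=\delta/(2i(i+1))$ does not require knowledge of $N$. Define
\[
\Phi_i(z)=\frac{\pi}{\theta_i}\sqrt z\,(1+z),\qquad z\geq0 .
\]
Each \emph{active} agent transmits two scalars $M_i,m_i$ and updates them by
\begin{equation}\label{eq:estimator}
\begin{aligned}
\dot M_i&=\Phi_i\Big(\max_{j\in\mathcal N_i(t)}M_j-M_i\Big),\\
\dot m_i&=-\Phi_i\Big(m_i-\min_{j\in\mathcal N_i(t)}m_j\Big),
\end{aligned}
\end{equation}
where $\mathcal N_i(t)$ consists of $i$ and the active agents that $i$ hears over working edges.

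Seeds are active from $t=0$, with $M_i(0)=m_i(0)=x_i(0)$. Any other agent $i$ is silent until it has spent a total time $\theta_i$ hearing at least one active agent. It then becomes active for good. It initializes $M_i$ as the average, over that listening time, of the largest $M_j$ heard, and $m_i$ as the average of the smallest $m_j$ heard. The estimate of the meeting point is $p_i=(M_i+m_i)/2$ for an active agent and $p_i=x_i(0)$ for a silent one. Put
\[
M^*=\max_{j\in\mathcal S}M_j(0),\quad m^*=\min_{j\in\mathcal S}m_j(0),\quad p^*=\frac{M^*+m^*}{2}.
\]

\begin{lemma}\label{lem:estimator}
Let $\mathcal S\subseteq\mathcal R$ be any nonempty set, with arbitrary initial values at the seeds. Under every attack, each active $M_i$ is nondecreasing and at most $M^*$, and each active $m_i$ is nonincreasing and at least $m^*$. If $\tau(t)\geq\delta$, then at time $t$ all agents are active, with $M_i=M^*$ and $m_i=m^*$.
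\end{lemma}
\begin{proof}
By symmetry it suffices to treat $M_i$. There are fewer than $N$ activations. Between them, \eqref{eq:estimator} is measurable in time and continuous in the state, so local solutions exist. They are unique: for two solutions $M,M'$, an index maximizing $M_i-M_i'$ has $\dot M_i\leq\dot M_i'$ because $\Phi_i$ is increasing. We have $\dot M_i\geq0$, with equality for an agent holding the largest value, and an activation introduces only an average of earlier values. Thus $M_i\leq M^*$, and solutions are global.

Let $A(s)$ be the set of active agents with $M_i(s)=M^*$. It is nondecreasing, and $A(0)$ contains a root. Suppose $A(t)\neq\mathcal V$, so that $A$ is a front on $[0,t]$. Let $E_i$ be the set of times $s\leq t$ at which $i\notin A(s)$ and $i$ hears a member of $A(s)$.

The part of $E_i$ during which $i$ is silent has measure at most $\theta_i$. Once $i$ is active, consider
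\[
\Theta_i=\frac{2\theta_i}{\pi}\arctan\sqrt{M^*-M_i}\ \in[0,\theta_i).
\]
This function is nonincreasing. On the remaining part of $E_i$ we have $\dot M_i=\Phi_i(M^*-M_i)>0$, and hence $\dot\Theta_i=-1$. That part therefore has measure less than $\theta_i$. It follows that $\tau(t)\leq\sum_i|E_i|<2\sum_i\theta_i\leq\delta$, which proves the last claim.
\end{proof}

The reference starts with a braking phase. On $[0,\delta]$, let $\beta_i$ be the polynomial of degree at most $2n-2$ with
\begin{align*}
\beta_i^{(k)}(0)&=x_i^{(k)}(0),&&0\leq k\leq n-1,\\
\beta_i^{(k)}(\delta)&=0,&&1\leq k\leq n-1 .
\end{align*}
It exists and is unique by Hermite interpolation of $\dot\beta_i$. Extend it beyond $\delta$ by the constant $q_i=\beta_i(\delta)$. Let $g_i(t)=0$ for $t<\delta$ and $g_i(t)=p_i(t)-q_i$ for $t\geq\delta$. The reference $r_i$ has initial state $X_i(0)$ and satisfies
\begin{multline}\label{eq:reference}
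r_i^{(n)}(t)=\beta_i^{(n)}(t)\\
+\frac{C_n}{T^n}\sum_{k=0}^{n-1}(-1)^k\big[g_i(t-h_k)-g_i(t-h_{k+1})\big].
\end{multline}
With $e_i=x_i-r_i$ and any $\lambda>0$, define the sliding variable $s_i=(d/dt+\lambda)^{n-1}e_i$ and the input
\begin{equation}\label{eq:control}
w_i=r_i^{(n)}-\sum_{k=0}^{n-1}\binom nk\lambda^{n-k}e_i^{(k)}-\bar d\,\sign(s_i).
\end{equation}
No agent needs to know $\tau$ or to detect an attack.

\begin{theorem}\label{thm:main}
Consider the agents \eqref{eq:agent} under Assumption~\ref{asm:root} and the protocol \eqref{eq:estimator}--\eqref{eq:control}. Take any initial state, any attack, and any disturbances with $|d_i|\leq\bar d$. Let $D\geq\max_{i,j}|x_i(0)-x_j(0)|$.
\begin{enumerate}
\item[(i)] If $t_\delta^F<\infty$, then $X_i(t)=(p^*,0,\ldots,0)$ for all $i$ and all $t\geq t_\delta^F+T$. Moreover, $t_\delta^F+T\leq t_c^F$, so \eqref{eq:consensus} holds.
\item[(ii)] On $[0,\infty)$, the net input satisfies
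\end{enumerate}
\begin{equation}\label{eq:bound}
|w_i|\leq\bar d+\max\Big\{\|\beta_i^{(n)}\|_\infty,\ \frac{C_n}{T^n}\big(\kappa D+|q_i-x_i(0)|\big)\Big\}.
\end{equation}
\end{theorem}
\begin{proof}
Substituting \eqref{eq:control} into \eqref{eq:agent} gives $\dot s_i=-\lambda s_i+d_i-\bar d\sign(s_i)$, so $s_i\dot s_i\leq0$. The error $e_i$ and its first $n-1$ derivatives vanish at $t=0$. Hence $s_i\equiv0$, which is a Filippov solution because $|d_i|\leq\bar d$, and then $e_i\equiv0$. Thus
\begin{equation}\label{eq:track}
x_i=r_i,\qquad |w_i|\leq\bar d+|r_i^{(n)}| .
\end{equation}

We next bound the total variation $\Var p_i$ on $[0,\infty)$. If $\mathcal S=\mathcal V$, the monotonicity in Lemma~\ref{lem:estimator} gives
\[
\Var p_i\leq\tfrac12\big(M^*-x_i(0)\big)+\tfrac12\big(x_i(0)-m^*\big)\leq D/2 .
\]
If there is a single seed, all active values equal its initial position. Then $p_i$ is constant apart from at most one jump, of size at most $D$. In both cases $g_i$ is right-continuous, and
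\begin{equation}\label{eq:var}
\Var g_i\leq|q_i-x_i(0)|+\Var p_i\leq|q_i-x_i(0)|+\kappa D .
\end{equation}

The $k$th bracket in \eqref{eq:reference} is the increment of $g_i$ over $(t-h_{k+1},t-h_k]$. These intervals are disjoint, so the sum has absolute value at most $\Var g_i$. The sum vanishes for $t<\delta$, whereas $\beta_i^{(n)}$ vanishes for $t>\delta$. Together with \eqref{eq:track} and \eqref{eq:var}, this proves (ii).

The same sum equals the Stieltjes integral $\int\sigma(t-s)\,dg_i(s)$. Integrating \eqref{eq:reference} $n$ times and applying Fubini's theorem yields
\begin{equation}\label{eq:conv}
r_i(t)=\beta_i(t)+\int H(t-s)\,dg_i(s).
\end{equation}
Lemma~\ref{lem:clock}(i) gives $\tau(t_\delta^F)=\delta\leq t_\delta^F$. By Lemma~\ref{lem:estimator}, the measure $dg_i$ is supported in $[\delta,t_\delta^F]$ and has total mass $p^*-q_i$. For $t\geq t_\delta^F+T$, Lemma~\ref{lem:spline} gives $H(t-s)=1$ on this support, so $r_i(t)=q_i+(p^*-q_i)=p^*$. Finally, if $t_c^F$ is finite, then $T=\tau(t_c^F)-\tau(t_\delta^F)\leq t_c^F-t_\delta^F$.
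\end{proof}

For a zero-topology attack, the time $t_\delta^F+T$ equals $t_c$ plus the attack time before $t_\delta^F$. Later attacks, including a permanent one, cause no delay.

\begin{remark}
By \eqref{eq:var} and \eqref{eq:conv}, the states stay in a bounded set that is independent of the attack. The inputs $u_i$ are therefore bounded uniformly over attacks whenever $f_i$ and $1/b_i$ are bounded on that set, uniformly in time. On a strongly connected graph, $r_i^{(n)}$ can jump only at the fixed instants $\delta+h_k$, so attacks create no jumps in it.
\end{remark}

\begin{remark}
If $\mathcal G$ is not strongly connected and no root is to be singled out, one may take $\mathcal S=\mathcal R$. Active agents then satisfy $m^*\leq m_i\leq M_i\leq M^*$. Thus $p_i$ jumps by at most $D$ at activation and varies by at most $D/2$ afterwards, and Theorem~\ref{thm:main} holds with $3/2$ in place of $\kappa$.
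\end{remark}

We now turn to optimality. For $D>0$ and $V\geq0$, let $\mathcal X(D,V)$ be the set of initial states with $|x_i(0)-x_j(0)|\leq D$, $|\dot x_i(0)|\leq V$, and $x_i^{(k)}(0)=0$ for $2\leq k\leq n-1$.

\begin{theorem}\label{thm:exact}
Let Assumption~\ref{asm:root} hold, let $\alpha:=U-\bar d>0$, and suppose that $n=2$ or $V=0$. Define
\begin{equation}\label{eq:tstar}
t^*=\frac V\alpha+\left[\frac{C_n}{\alpha}\Big(\kappa D+\frac{V^2}{2\alpha}\Big)\right]^{1/n}.
\end{equation}
\begin{enumerate}
\item[(i)] On $\mathcal X(D,V)$, every $t_c>t^*$ is feasible. No $t_c<t^*$ is feasible, even if attacks are excluded.
\item[(ii)] Let $V=0$. Consider the times $t_f$ for which some protocol with $|w_i|\leq U$ guarantees consensus on $[t_f,\infty)$ for all initial states in $\mathcal X(D,0)$, all disturbances, and all attacks satisfying \eqref{eq:duration}. Their infimum is
\[
B+t^*=\frac{\nu_1\nu_2}{\nu_1-1}+\left(\frac{4^{n-1}(n-1)!\,\kappa D}{U-\bar d}\right)^{1/n}.
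\]
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Upper bounds.} If $V=0$, then $\beta_i\equiv q_i=x_i(0)$. With $T=t^*$, the bound \eqref{eq:bound} gives $|w_i|\leq U$ for every $\delta>0$. Taking $\delta=t_c-t^*$ proves feasibility. Letting $\delta\to0$ in \eqref{eq:B} proves the upper bound in (ii).

If $n=2$, $V>0$, and $t_c\geq t^*$, take $\delta=V/\alpha$. On $[0,\delta]$ we have $\beta_i(t)=x_i(0)+\dot x_i(0)(t-t^2/(2\delta))$. Hence $|\ddot\beta_i|\leq\alpha$ and $|q_i-x_i(0)|\leq V^2/(2\alpha)$. Since $T\geq t^*-V/\alpha$, the bound \eqref{eq:bound} again gives $|w_i|\leq U$.

\emph{A necessary inequality.} In the rest of the proof, $T>0$ denotes an arbitrary horizon. For a polynomial $Q$ of degree at most $n-1$ and a vector $Y=(y_0,\ldots,y_{n-1})$, put
\[
\ell_Q(Y)=\sum_{k=0}^{n-1}(-1)^{n-1-k}Q^{(n-1-k)}(0)\,y_k .
\]
Suppose that $y^{(n)}=w+2\bar d\sign Q$ on $[0,T]$ with $|w|\leq2U$, and that $Y=(y,\dot y,\ldots,y^{(n-1)})$ vanishes at $T$. Repeated integration by parts gives
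\begin{equation}\label{eq:dual}
\ell_Q(Y(0))=-\int_0^TQ\,y^{(n)}\,dt\leq2\alpha\int_0^T|Q|\,dt .
\end{equation}

\emph{Lower bound in (i).} Suppose a protocol with $|w_i|\leq U$ guarantees consensus at $T=t_c$ in the absence of attacks. For each $Q$ we construct such a function $y$ with $Y(0)=(2\kappa D,2V,0,\ldots,0)$.

If $\mathcal G$ is strongly connected, start agent $1$ with position and velocity $(D,V)$ and the others with $(0,-V)$. Apply $d_1=-d_2=\bar d\sign Q$ and take $y=x_1-x_2$.

Otherwise, pick $j\notin\mathcal R$ and run two experiments. Agent $j$ starts from $\pm(D,V)$ with $d_j=\pm\bar d\sign Q$, and all other agents start at rest at the origin and are undisturbed. No edge enters $\mathcal R$, so the roots move identically in both experiments. Agent $j$ must therefore have the same state at $T$ in both. Take $y$ to be the difference of its two trajectories.

If $V=0$, choose $Q=P$. The coefficient of $y_0$ in $\ell_P$ is $1$. Thus \eqref{eq:dual} and Lemma~\ref{lem:spline} give $\kappa D\leq\alpha T^n/C_n$, that is, $T\geq t^*$.

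If $n=2$, the choice $Q=1$ gives $T\geq V/\alpha$. Then $c=(T+V/\alpha)/2$ lies in $[0,T]$, and the choice $Q(t)=c-t$ gives
\[
\kappa D+cV\leq\tfrac\alpha2\big(c^2+(T-c)^2\big).
\]
This rearranges to $\kappa D+V^2/(2\alpha)\leq\alpha(T-V/\alpha)^2/4$, so $T\geq t^*$.

\emph{Lower bound in (ii).} It suffices to show that consensus at time $B+T$, with $T>0$, forces $T\geq t^*$. Jam all edges on $[0,B)$ and none afterwards. This attack satisfies \eqref{eq:duration}. Let the disturbances vanish on $[0,B)$.

If agent $i$ starts at rest at $x$, then $X_i(B)$ depends only on $x$. Write $\ell_P(X_i(B))=x+\phi_i(x)$. Since $|w_i|\leq U$, the function $\phi_i$ is bounded on $\mathbb R$. Repeat the experiments above with all initial positions translated by a common amount and the disturbances delayed by $B$. Applying \eqref{eq:dual} on $[B,B+T]$ with $Q=P$ gives, for every $x\in\mathbb R$,
\begin{equation}\label{eq:telescope}
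2\kappa D+\psi(x+2\kappa D)-\psi(x)\leq2\alpha T^n/C_n .
\end{equation}
Here $\psi=\phi_j$ if $\mathcal G$ is not strongly connected. If it is, then $\psi=(\phi_1+\phi_2)/2$, and we have averaged the inequality from the experiment with the one in which agents $1$ and $2$ exchange roles.

Average \eqref{eq:telescope} over $x=2\kappa Dk$, $k=0,\ldots,K-1$, and let $K\to\infty$. The terms in $\psi$ telescope and $\psi$ is bounded. Hence $\kappa D\leq\alpha T^n/C_n$, that is, $T\geq t^*$.
\end{proof}

The quantity \eqref{eq:tstar} is the classical minimum time to bring one integrator chain, with input bound $\alpha$, from position $\kappa D$ and velocity $V$ to rest at the origin. Theorem~\ref{thm:exact}(i) shows that a whole network has the same threshold in communication time, whatever its size and however its links are jammed. For resting agents on a strongly connected graph, optimality also holds for each initial configuration separately and for unequal actuators.

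\begin{corollary}
Let $\mathcal G$ be strongly connected and let the agents start at rest. Suppose agent $i$ has its own bounds $U_i>\bar d_i$, and put $\alpha_i=U_i-\bar d_i$ and $L_i=\alpha_iT^n/C_n$. Use $\bar d_i$ in \eqref{eq:control}, and initialize $M_i(0)=x_i(0)-L_i$ and $m_i(0)=x_i(0)+L_i$. If
\begin{equation}\label{eq:pair}
|x_i(0)-x_j(0)|\leq(\alpha_i+\alpha_j)T^n/C_n\quad\text{for all }i,j,
\end{equation}
then Theorem~\ref{thm:main}(i) holds and $|w_i|\leq U_i$ under every attack. If \eqref{eq:pair} fails with $t_c$ in place of $T=t_c-\delta$, there are disturbances for which no inputs with $|w_i|\leq U_i$, even centralized ones, give consensus at time $t_c$.
\end{corollary}
\begin{proof}
Condition \eqref{eq:pair} says that $M^*\leq m^*$. We have $p_i(0)=x_i(0)=q_i$, and Lemma~\ref{lem:estimator} gives $\Var p_i\leq L_i+(M^*-m^*)/2\leq L_i$. The proof of Theorem~\ref{thm:main} now yields (i) and $|w_i|\leq\bar d_i+C_nL_i/T^n=U_i$.

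For the converse, take a violating pair with $x_i(0)>x_j(0)$ and form $P$ for the horizon $t_c$. Let $d_i=\bar d_i\sign P$, $d_j=-\bar d_j\sign P$, and $y=x_i-x_j$. Consensus at $t_c$ would give \eqref{eq:dual} with $\alpha_i+\alpha_j$ in place of $2\alpha$, contradicting the choice of the pair.
\end{proof}

\begin{remark}
For moving agents of order $n\geq3$ we do not determine the exact threshold. However, the margin $U-\bar d$ required by \eqref{eq:bound} is optimal up to a factor that depends only on $n$. Let $V_0=D$ and $|x_i^{(k)}(0)|\leq V_k$ for $1\leq k<n$. With $\delta=t_c/2$, rescaling time in the definition of $\beta_i$ turns \eqref{eq:bound} into $|w_i|\leq\bar d+c_n\max_kV_kt_c^{k-n}$ for a constant $c_n$. Conversely, \eqref{eq:dual} with $y=x_1-x_2$, $Q=t^{n-1-k}$, and $y^{(k)}(0)=(-1)^{n-1-k}V_k$ shows that every protocol needs $U-\bar d\geq\frac12(n-k)!\,V_kt_c^{k-n}$ for each $k$.
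\end{remark}

The protocol above stores $p_i$ over a window of length $T$ and transmits controller states. For detectable zero-topology attacks, neither is needed to reach consensus. Following~\cite{ye,gks}, we use a gain that pauses during blackouts, but we let it grow faster. For $t<t_c^F$, put
\[
\gamma(t)=\frac{t_c}{(t_c-\tau(t))^2},\qquad S_i=\sum_{k=0}^{n-1}\binom{n-1}{k}\gamma^{n-1-k}x_i^{(k)},
\]
and apply
\begin{equation}\label{eq:static}
w_i=-\sum_{k=1}^{n-1}\binom{n-1}{k-1}\gamma^{n-k}x_i^{(k)}-\zeta\gamma\sum_ja_{ij}(S_i-S_j).
\end{equation}
For $t\geq t_c^F$, apply $w_i=-\bar d\sign(x_i^{(n-1)})$. This law uses only the clock $\tau$, the agent's own derivatives, and its states relative to in-neighbors.

\begin{theorem}\label{thm:static}
Let Assumption~\ref{asm:root} hold, and consider a detectable zero-topology attack with measurable $\zeta$ and $t_c^F<\infty$. The static protocol \eqref{eq:static} achieves \eqref{eq:consensus} for all initial states and all disturbances with $|d_i|\leq\bar d$. The net inputs are integrable on $[0,t_c^F)$. They are bounded if the attack before $t_c^F$ consists of finitely many intervals.
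\end{theorem}
\begin{proof}
On $[0,t_c^F)$ the closed loop is linear with locally bounded coefficients, so the solution exists. Write $\mathbf x,\mathbf S,\mathbf w,\mathbf d$ for the stacked vectors. Let $\xi^\top\mathcal L=0$, $\xi^\top\mathbf 1=1$, and $\Pi=I-\mathbf 1\xi^\top$. Then $\Pi\mathcal L=\mathcal L\Pi=\mathcal L$, and $-\mathcal L$ is Hurwitz on the range of $\Pi$. Define
\[
y_k=\gamma^{n-1-k}\mathbf x^{(k)},\quad z_1=\Pi\mathbf S,\quad z_2=(y_1,\ldots,y_{n-1}).
\]
Since $\mathbf S=\sum_k\binom{n-1}{k}y_k$, the vector $\Pi y_0$ is a fixed linear function of $(z_1,z_2)$. The dynamics are
\begin{align*}
\dot y_k&=\gamma y_{k+1}+(n-1-k)(\dot\gamma/\gamma)y_k,\qquad k\leq n-2,\\
\dot y_{n-1}&=-\gamma\sum_{k=1}^{n-1}\binom{n-1}{k-1}y_k-\zeta\gamma\mathcal Lz_1+\mathbf d .
\end{align*}
In $\dot{\mathbf S}$ the terms $\gamma y_{k+1}$ cancel against the sum in $\dot y_{n-1}$. Therefore
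\[
\dot z_1=-\zeta\gamma\mathcal Lz_1+\epsilon_1,\qquad \dot z_2=\gamma Jz_2-\zeta\gamma E\mathcal Lz_1+\epsilon_2 .
\]
Here $J$ is the block companion matrix of the Hurwitz polynomial $(s+1)^{n-1}$, and $E$ is the injection into the last block. The terms $\epsilon_1,\epsilon_2$ are fixed linear functions of $(\dot\gamma/\gamma)(z_1,z_2)$ and $\mathbf d$.

By Lyapunov's theorem, there are $\mu>0$ and quadratic norms in which $-\mathcal L$ (on the range of $\Pi$) and $J$ contract at rate at least $3\mu$. Rescale the second norm so that $|E\mathcal Lz_1|\leq\mu|z_1|$. With $W=|z_1|+|z_2|$, there is a constant $C\geq2$ such that $|\epsilon_1|+|\epsilon_2|\leq C(\dot\gamma/\gamma)W+C\bar d$.

We have $\dot\gamma/\gamma=2\zeta\gamma(t_c-\tau)/t_c$, and $\tau\to t_c$. Hence $C\dot\gamma/\gamma\leq\mu\zeta\gamma$ on some interval $[t_1,t_c^F)$. On that interval,
\begin{equation}\label{eq:W}
\dot W\leq-\mu\gamma\big(\zeta|z_1|+|z_2|\big)+C\bar d\leq-\mu\zeta\gamma W+C\bar d .
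\end{equation}
The function $\Gamma=t_c/(t_c-\tau)$ satisfies $\dot\Gamma=\zeta\gamma$, so
\[
W(t)\leq e^{-\mu(\Gamma(t)-\Gamma(t_1))}W(t_1)+C\bar d\int_{t_1}^te^{-\mu(\Gamma(t)-\Gamma(s))}ds .
\]
As $t\to t_c^F$, we have $\Gamma(t)\to\infty$, and dominated convergence gives $W\to0$. Since $\gamma\geq1/t_c$, it follows that $\Pi\mathbf x\to0$ and $\mathbf x^{(k)}\to0$ for $1\leq k\leq n-1$. The velocities are bounded, so the positions have a common limit. After $t_c^F$, the sign feedback makes $|x_i^{(n-1)}|$ nonincreasing, and the agents remain at rest. This proves \eqref{eq:consensus}.

By \eqref{eq:static}, $\|\mathbf w\|$ is at most a constant times $\gamma(\zeta|z_1|+|z_2|)$, which is integrable by \eqref{eq:W}. If there are finitely many attack intervals, then $\zeta=1$ on an interval ending at $t_c^F$. There \eqref{eq:W} and $\dot\gamma/\gamma\leq\mu\gamma/2$ give
\[
\frac{d}{dt}(\gamma W)\leq\gamma\Big(-\frac\mu2\gamma W+C\bar d\Big).
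\]
Thus $\gamma W$ is bounded, and so is $\mathbf w$.
\end{proof}

For $n=2$, both \eqref{eq:static} and the protocol of~\cite{gks} oppose the velocity during a blackout. This property alone excludes a bound such as \eqref{eq:bound}.

\begin{proposition}\label{prop:damping}
Let $n=2$, $\bar d>0$, and $0<\rho<1$. Fix an initial state at rest with position spread $D>0$. Suppose a protocol satisfies $\dot x_iw_i\leq0$ during blackouts and reaches consensus at $t_c^F$ for every disturbance and every periodic zero-topology attack with attack-free fraction $\rho$. Then, for some such attack and disturbance, some $|w_i|$ exceeds $\bar d/\rho$ before $t_c^F$.
\end{proposition}
\begin{proof}
Suppose instead that $|w_i|\leq U:=\bar d/\rho$ before $t_c^F$ in all these cases. Let the links work during the first fraction $\rho$ of each period $[k\Delta,(k+1)\Delta)$, so that $t_c^F\leq t_c/\rho$. Construct the disturbance period by period as $d_i=-\bar d\sign(\dot x_i(k\Delta))$.

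Within one period, $\dot x_i$ changes by at most $v:=(U+\bar d)\Delta$. If $|\dot x_i(k\Delta)|>v$, the velocity keeps its sign, and its magnitude increases over the full period by at most $U\rho\Delta-\bar d\Delta=0$. Otherwise the period ends with $|\dot x_i|\leq2v$. By induction $|\dot x_i(k\Delta)|\leq2v$, so $|\dot x_i|\leq3v$ on $[0,t_c^F)$. Each agent thus moves by at most $3vt_c/\rho$. For small $\Delta$ this is less than $D/2$, which contradicts consensus.
\end{proof}

\section{Numerical Example}
We evaluate the formulas on the five-agent example of~\cite{gks}. The numbers below are computed in closed form and are not simulation results. The graph is strongly connected with seven edges, and $n=2$, $D=7.5$, $V=1$, and $t_c=5$. The disturbances are bounded by $\bar d=2.75$.

Solving $t^*=5$ in \eqref{eq:tstar} gives $\alpha=(12.5+\sqrt{181.25})/25\approx1.039$. With $\delta=V/\alpha\approx0.963$, Theorem~\ref{thm:main} gives agreement at $p^*=1.25$ with $|w_i|\leq\bar d+\alpha\approx3.79$ under every attack with $t_\delta^F<\infty$. By Theorem~\ref{thm:exact}, no smaller limit works on all of $\mathcal X(7.5,1)$. With the gains reported in~\cite{gks}, the initial consensus correction of agent~4 has magnitude $5\cdot0.6\cdot4.76=14.28$. Their switching term has amplitude $3.5$, so the net input of that agent is at least $10.78$ in magnitude.

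A blackout on $[1,3.5)$ gives $t_c^F=7.5$, whereas the present protocol finishes by $t=5$. Suppose instead that the seven edges work one at a time, in cyclic slots of length $0.01$. Lemma~\ref{lem:clock}(iii) gives $\tau(7)\geq0.97>\delta$. Consensus is then reached by $t=11.04$ with the same input bound, although the graph is disconnected at every instant.

\section{Conclusions}
Monotone estimates followed by a perfect B-spline filter give predefined-time consensus of disturbed agents of any order under link-wise DoS attacks, on any digraph with a spanning tree. The bound on the net input is independent of the attack. For second-order agents and for agents that start at rest, it yields the exact threshold for feasible durations. Under detectable zero-topology attacks, static feedback suffices for consensus, although damping during blackouts precludes an attack-independent input bound for disturbed second-order agents. The analysis assumes known dynamics and noise-free measurements, and it brings the agents to rest. Open questions include the exact threshold for moving agents of order at least three, and the exact threshold when the limit is imposed on $u_i$ for a general nonlinear plant.

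\end{document}
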